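# Sharp Limits of Stacked Multiple Imputation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stacked multiple imputation (SMI; Chan, 2022) tests a $k$-dimensional hypothesis by applying a complete-data testing device to stacks of $m$ imputed datasets. It estimates the odds of missing information (OMI) from the outputs and plugs them into a reference distribution. We determine how accurate this procedure can be in the large-sample limit under proper imputation.

For fixed $k\ge2$ and bounded odds, we find the worst-case error of the SMI estimator, up to constants, under every rule for selecting stacks. It is $m^{-1/(2k)}$ for the three published rules and $m^{-1/\max(2,k-1)}$ for the best rule. If $k\ge3$, no estimator based on the default jackknife outputs improves on $m^{-1/(2k)}$, and at conventional levels the default test has worst-case size error of order $m^{-1/(2k-2)}$. If instead $m\ge3$ is fixed and $k\to\infty$, its worst-case size over all odds is at least $1/2-o(1)$ at every nominal level. Finally, for fixed $k$ and bounded odds, at most $(k+1)m$ calls on stacks of one or two datasets give the optimal estimation error $m^{-1/2}$ and size error $O(1/m)$.

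## 1. A second look at stacking

### 1.1. Introduction

Multiple imputation lets an analyst handle missing data with complete-data software. The classical multiparameter tests (Li, Raghunathan and Rubin, 1991; Meng and Rubin, 1992) assume equal odds of missing information (EOMI), and so does the stacked likelihood ratio test of Chan and Meng (2022). Chan (2022) removed this assumption by estimating all the odds from test statistics computed on stacked datasets.

Three questions remain: (i) how much can be gained by choosing the stacks well, (ii) how much can be gained by processing the same outputs differently, and (iii) how does estimating the odds affect the size of the test? This paper answers them.

The rest of this section gives the setup and earlier work. Section 2 introduces the quantities that govern a selection rule. Section 3 treats estimation, and Section 4 treats size. Section 5 presents a rate-optimal estimator, and Section 6 concludes. Proofs and technical lemmas are in the appendices.

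### 1.2. Background and problem setup

Let $X^1,\dots,X^m$ be imputed datasets with $n$ rows each. For a multiset $S$ of indices, let $\widehat d^S$ be the complete-data Wald, likelihood ratio or score statistic of the corresponding stack, divided by $|S|$. Let $r_1\ge\dots\ge r_k\ge0$ be the OMI, and write $R=\operatorname{diag}(r)$, $R_\tau=\sum_jr_j^\tau$ and $\gamma=1+1/m$.

Assume an asymptotically normal observed-data estimator, proper imputation and local alternatives. Theorem 3.1 of Chan (2022) then states that, jointly in $S$ as $n\to\infty$,
$$
\widehat d^S\Rightarrow d^S:=\Big\|\frac1{|S|}\sum_{\ell\in S}x_\ell\Big\|^2,\qquad x_\ell=\delta+(I+R)^{1/2}W+R^{1/2}Z_\ell. \tag{1.1}
$$
Here $W,Z_1,\dots,Z_m$ are independent $N_k(0,I)$, and $H_0$ is $\delta=0$. The mean $\bar x\sim N(\delta,I+\gamma R)$ is independent of the residuals $e_\ell=x_\ell-\bar x$.

**All our results concern the limit experiment (1.1).** Thus $n\to\infty$ comes before any limit in $m$ or $k$. Zero odds are allowed. By continuity in $r$, excluding them would not change the worst-case error or size of SMI.

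Fix $b>0$, and let $\mathcal R$ be the set of ordered odds in $[0,b]^k$. Except in Section 4.2 and its proof, $k$ is fixed. The constants $c,C$ and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $k$, $b$ and the level $\alpha$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm.

### 1.3. The SMI estimator and test

A *selection rule* $\Lambda$ is a non-empty set of pairs $\lambda=(S_1,S_2)$ of distinct non-empty subsets of $\{1,\dots,m\}$. Let $v_\lambda\in\mathbb R^m$ be the unit vector proportional to $1_{S_1}/|S_1|-1_{S_2}/|S_2|$. A linear combination of the outputs for $S_1$, $S_2$ and their multiset sum gives
$$
T_\lambda=\Big\|\sum_\ell v_{\lambda\ell}x_\ell\Big\|^2=\sum_{j=1}^kr_jg_{j\lambda}^2,\qquad g_{j\lambda}=\sum_\ell v_{\lambda\ell}Z_{j\ell}.
$$
The three published rules are the *jackknife* rule (each index against the rest, the default), the *full* rule (each index against all indices) and the *pair* rule (each index against each later one).

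SMI equates $\widehat t_\tau=|\Lambda|^{-1}\sum_\lambda T_\lambda^\tau$, for $\tau\le k$, to the moments of a weighted $\chi^2$ sum. Since $\mathsf Ee^{sT_\lambda/2}=\prod_j(1-sr_j)^{-1/2}$, the solutions $z_1,\dots,z_k\in\mathbb C$ are determined by
$$
\prod_{j=1}^k(1-sz_j)\equiv\widehat M(s)^{-2}\pmod{s^{k+1}},\qquad \widehat M(s)=\frac1{|\Lambda|}\sum_\lambda e^{sT_\lambda/2}. \tag{1.2}
$$
These are the companion-matrix eigenvalues in Chan's Proposition 4.1. His estimator $\widehat r_j$ is the $j$th largest of $|z_1|,\dots,|z_k|$. Note that $\sum_jz_j=\widehat t_1$, and that $\widehat r$ scales with $r$ and does not involve $\delta$.

Let $K_m(r)$ be the $1-\alpha$ quantile of
$$
\mathbb D=\frac{\sum_j(1+\gamma r_j)G_j}{k+\gamma\sum_jr_jH_j},
$$
where $G_j\sim\chi^2_1$ and $H_j\sim\chi^2_{m-1}/(m-1)$ are independent. Ignoring Monte Carlo error, the SMI test rejects when
$$
\widehat D:=\|\bar x\|^2/(k+\gamma\widehat t_1)>K_m(\widehat r).
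$$
Denote its rejection probability under $H_0$ by $\alpha_\Lambda(r)$.

### 1.4. Earlier work

Corollary 4.2 of Chan (2022) states that $\widehat r$ is consistent as $m\to\infty$ under the three rules. Its proof obtains mean squared error $O(1/m)$ by differentiating the inverse moment map. That map is not differentiable at tied odds. We show that consistency survives in (1.1), but that the mean squared error at equal positive odds has order $m^{-1/k}$. We know of no earlier lower bound for SMI, and no earlier rate for its size error.

Slow rates at coinciding parameters are familiar from mixture models with independent observations (Heinrich and Kahn, 2018; Wu and Yang, 2020). The closest work is Hundrieser, Manole, Litskevich and Munk (2025). They obtain the exponent $1/(2k)$ for $k$ equally weighted atoms, and they also reconstruct atoms from symmetric polynomials. We borrow the moment-matching method from this literature. Its results do not apply here, because the $T_\lambda$ are dependent and the dependence changes the exponent.

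Section 4.2 adapts the phenomenon, due to Jentzsch and Szegő, that zeros of Taylor polynomials gather on the circle of convergence. Section 5 uses the idea of landmark multidimensional scaling (de Silva and Tenenbaum, 2004).

## 2. Motivation and overview

Let $\rho_{\lambda\lambda'}=v_\lambda^{\mathsf T}v_{\lambda'}$. Chan's variance bound for $\widehat t_\tau$ assesses a rule by the average of $\rho_{\lambda\lambda'}^2$. Separating nearly tied roots also involves higher powers, so we define
$$
\phi_q=\Big(\frac1{|\Lambda|^2}\sum_{\lambda,\lambda'}\rho_{\lambda\lambda'}^{2q}\Big)^{1/2},\qquad \psi=\phi_2^{1/(k-1)}.
$$
Such sums go back to Welch (1974). The sequence $\phi_q$ is non-increasing, and $\phi_q^{1/q}$ is non-decreasing by Jensen's inequality. Moreover,
$$
\phi_p\phi_q\le\phi_{p+q},\qquad \phi_q^2\ge\max\{|\Lambda|^{-1},(m-1)^{-q}\}. \tag{2.1}
$$
For the last bound, note that $\phi_1$ is the Frobenius norm of $|\Lambda|^{-1}\sum_\lambda v_\lambda v_\lambda^{\mathsf T}$, which has trace one and rank at most $m-1$.

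**Example 2.1.** The jackknife and full rules have $\phi_q^2=\{1+(m-1)^{1-2q}\}/m$. The pair rule has $\phi_q^2=\{1+2(m-2)4^{-q}\}/\binom m2$. In each case $\phi_q\asymp m^{-1/2}$ for $1\le q\le k$.

Table 1 summarizes the consequences.

| Procedure | Device calls | Estimation error | Size error |
|---|---|---|---|
| SMI, jackknife or full | $2m+1$ | $m^{-1/(2k)}$ | $m^{-1/(2k-2)}$ |
| SMI, pair | $m(m+1)/2$ | $m^{-1/(2k)}$ | $m^{-1/(2k-2)}$ |
| SMI, best consistent rule | unrestricted | $m^{-1/(k-1)}$ | $m^{-1/(k-1)}$ |
| Best estimator from jackknife outputs | $2m+1$ | $m^{-1/(2k)}$ | not applicable |
| Anchored stacking (Section 5) | $\le(k+1)m$ | $m^{-1/2}$ | $O(1/m)$ |

*Table 1. Worst-case orders over $\mathcal R$ for fixed $k\ge3$ and $\alpha\le0.1$ as $m\to\infty$. Estimation error is root mean squared error. Entries without $O(\cdot)$ have matching upper and lower bounds.*

## 3. Estimation of OMI

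### 3.1. Choosing the stacks

Let $\mathcal E(\Lambda)=\sup_{r\in\mathcal R}(\mathsf E\|\widehat r-r\|^2)^{1/2}$.

**Theorem 3.1.** *Let $k\ge2$. For every $m\ge2$ and every selection rule,*
$$
\mathcal E(\Lambda)\asymp\phi_k^{1/k}+\phi_2^{1/(k-1)}.
$$
*At $r=(\mu,\dots,\mu)$, the root mean squared error is $\asymp\mu\,\phi_k^{1/k}$.*

The first term arises when all $k$ odds are tied. The second arises when $k-1$ are tied and one is separate. In that case the squared error in the separate root enters the polynomial (1.2) and splits the tied roots.

**Corollary 3.2.** *For $k\ge2$, $m\ge2$ and $N\ge1$,*
$$
\min_{|\Lambda|\le N}\mathcal E(\Lambda)\asymp N^{-1/(2k)}+m^{-1/\max(2,k-1)}.
$$

So the jackknife rule is rate-optimal among rules with $O(m)$ pairs. For $k\ge4$, no rule of any size makes $\widehat r$ uniformly root-$m$ consistent.

### 3.2. Reusing the outputs

SMI reduces the $2m+1$ jackknife outputs to $k$ moments. The next theorem shows that this reduction costs nothing in the worst-case rate.

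**Theorem 3.3.** *Let $k\ge3$ and $\delta=0$. There is $c>0$ such that, for all large $m$, every estimator $\check r$ based on the device outputs of the jackknife and full rules satisfies*
$$
\sup_{r\in\mathcal R}\mathsf P\big(\|\check r-r\|\ge c\,m^{-1/(2k)}\big)\ge\tfrac13.
$$

Worst-case accuracy $\epsilon$ from these outputs therefore requires order $\epsilon^{-2k}$ imputations.

## 4. Size of the test

### 4.1. A fixed number of parameters

**Theorem 4.1.** *Let $k\ge3$ and $0<\alpha<1$.*

1. *Every selection rule satisfies $\sup_{r\in\mathcal R}|\alpha_\Lambda(r)-\alpha|\lesssim\psi$.*
2. *Suppose $\alpha<\mathsf P(\chi^2_k>k+2)$. There is $\psi_0>0$ such that every rule with $\psi\le\psi_0$ satisfies $\sup_{r\in\mathcal R}\alpha_\Lambda(r)\ge\alpha+c\psi$.*

The bound on $\alpha$ exceeds $0.17$ at $k=3$ and increases with $k$ (Pinelis, 2021). By Theorem 3.1, $\psi\to0$ along every sequence of rules for which $\widehat r$ is uniformly consistent. All such rules eventually give a liberal test, and by (2.1) the excess size is at least $cm^{-1/(k-1)}$. The rules constructed for Corollary 3.2 attain this order.

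### 4.2. A fixed number of imputations

Public-use releases fix $m$, while the analyst chooses $k$. In this regime the estimator comes to report nearly equal odds, whatever the true odds are.

**Theorem 4.2.** *Fix $m\ge3$, $\alpha\in(0,1)$ and one of the three published rules. Let $k\to\infty$ along any sequence of non-zero odds vectors.*

1. *The ratio $\widehat r_1/(k^{-1}\sum_j\widehat r_j)$ tends to one in probability. Also, $\widehat r_1/\sqrt{R_2}$ is bounded away from zero and infinity in probability.*
2. *Suppose the odds are uniformly bounded, $k^{-1}\sum_jr_j\to\mu>0$ and $k^{-1}\sum_j(r_j-\mu)^2\to\sigma^2$. With $\Phi$ the standard normal distribution function,*
$$
\alpha_\Lambda(r)\to1-\Phi\Big\{\frac{\Phi^{-1}(1-\alpha)}{\omega}\Big\},\qquad \omega^2=\frac{m-1}m+\frac{\gamma^2(\sigma^2+\mu^2/m)}{(1+\gamma\mu)^2}.
$$
3. *With the supremum taken over all odds, $\liminf_{k\to\infty}\sup_r\alpha_\Lambda(r)\ge1/2$.*

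**Example 4.1.** Let $m=10$. Suppose one tenth of the odds equal $4$ and the others vanish. Nominal levels of 5% and 1% then have limiting sizes of 10.7% and 3.9%. The average estimated odds grow like $\sqrt k$, although the true average is $0.4$.

For these rules $\widehat D$ has exactly the law of $\mathbb D$ under $H_0$. The distortion comes entirely from the plug-in step.

## 5. Anchored stacking

The barriers of Section 3 disappear if the device is used to locate each $x_\ell$ relative to $k$ anchors.

> **Algorithm 5.1** (for $m>k$).
>
> 1. Call the device on each $\{\ell\}$, and on each $\{i,\ell\}$ with $i\le k$ and $i<\ell$.
> 2. Choose $\tilde x_1,\dots,\tilde x_m\in\mathbb R^k$ to minimize $\sum_S\big(d^S-\||S|^{-1}\sum_{\ell\in S}\tilde x_\ell\|^2\big)^2$, where the sum is over these calls.
> 3. Let $\tilde r$ be the ordered eigenvalues of the sample covariance matrix of the $\tilde x_\ell$, with divisor $m-1$.
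> 4. Reject if $\|m^{-1}\sum_\ell\tilde x_\ell\|^2>K_m(\tilde r)\,(k+\gamma\sum_j\tilde r_j)$.

**Theorem 5.1.** *For $m>k$ and all $r$ and $\delta$,*
$$
\mathsf E\|\tilde r-r\|^2\le\frac{R_1^2+R_2}{m-1}.
$$
*The test has size $\alpha+O(1/m)$ uniformly over $\mathcal R$. Every estimator, even one that observes $x_1,\dots,x_m$, has worst-case mean squared error at least $c/m$ over $\mathcal R$ when $\delta=0$.*

The device processes at most $(2k+1)mn$ rows, compared with $(m+1)mn$ for the jackknife. These calls are a subset of those made by the pair rule. Thus the pair rule collects enough information and loses it by pooling moments, whereas for $k\ge3$ the jackknife rule does not collect it.

## 6. Conclusion, discussion and future work

Up to constants, the worst-case accuracy of the SMI estimator is determined by two numbers, $\phi_2$ and $\phi_k$. For $k\ge4$, the parametric rate requires changing both the default stacks and the moment inversion.

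Three limitations should be noted. First, the results of Section 4 concern the SMI plug-in test and do not rule out other calibrations. Second, we have not determined how the constants depend on $k$. Third, the finite-$n$ stability and the optimization cost of step 2 of Algorithm 5.1 need further study.

## Appendix A. Proofs

We use Gaussian hypercontractivity throughout (Janson, 1997, Chapters 5–6). For polynomials $X$ of bounded degree in any number of Gaussian variables, the quantities $\|X\|_p$, $0<p<\infty$, are comparable, with constants depending only on $p$ and the degree. Also $\mathsf P(|X|\ge\|X\|_2/2)\ge c$. The variables $\eta_\nu$, $\beta_\nu$ and $\zeta$ are defined in Lemmas B.1 and B.2.

### A.1. Proof of Theorem 3.1

Taking moduli and sorting do not increase the maximal error, so $\max_j|\widehat r_j-r_j|\le\zeta$. The upper bound follows from Lemma B.2 and $\phi_1\le\phi_k^{1/k}$. For the lower bounds we may rescale $r$.

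**Step 1: $r=(1,\dots,1)$.** Put $w_j=z_j-1$, $y=s/(1-s)$ and $\bar\eta_q=\sum_{|\nu|=q}\eta_\nu$, and define $\bar\beta_q$ likewise. Since $1-sz_j=(1-s)(1-yw_j)$, Lemma B.1 gives, modulo $y^{k+1}$,
$$
\prod_j(1-yw_j)\equiv\sum_q\bar\beta_qy^q,\qquad \prod_j(1-yw_j)^{-1/2}\equiv\sum_q\bar\eta_qy^q.
$$
The first identity gives $\max_j|w_j|\le2\max_{1\le q\le k}|\bar\beta_q|^{1/q}$. Hence $\|\max_j|w_j|\|_4\lesssim\phi_k^{1/k}$, which proves the upper bound at this point. The second gives $|\bar\eta_k|\lesssim\max_j|w_j|^k$, and so
$$
\mathsf E\sum_j|w_j|^2\gtrsim\mathsf E|\bar\eta_k|^{2/k}\gtrsim\phi_k^{2/k}.
$$

We must show that taking moduli does not remove this error. The variable $\bar\eta_2=\frac14\sum_jw_j^2+\frac18(\sum_jw_j)^2$ has mean zero, and the $w_j$ are closed under conjugation. Therefore
$$
\mathsf E\sum_j(\operatorname{Im}w_j)^2\le(1+k/2)\,\mathsf E\sum_j(\operatorname{Re}w_j)^2.
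$$
It follows that $\mathsf E\sum_j(\operatorname{Re}w_j)^2\gtrsim\phi_k^{2/k}$. For any $a>0$, the inequality $2a|z|\le a^2+|z|^2$ gives
$$
0\le|z|-\operatorname{Re}z\le|z-a|^2/(2a). \tag{A.1}
$$
With $a=1$, the root mean squared error is at least $c\phi_k^{1/k}-C\phi_k^{2/k}$. This suffices when $\phi_k$ is below a small constant.

Otherwise, use $\widehat r_1\ge\widehat t_1/k$ and $\widehat t_1-k=2\bar\eta_1$ to obtain
$$
\mathsf E(\widehat r_1-1)_+\ge\mathsf E|\bar\eta_1|/k\gtrsim\phi_1\ge\phi_k\gtrsim1.
$$

**Step 2: $r=(1,0,\dots,0)$.** Write $\eta_q,\beta_q$ for the index $(q,0,\dots,0)$. The coefficient of $s^k$ in $(1-s)\sum_q\beta_qy^q$ is
$$
\Pi:=(-1)^k\prod_jz_j=\sum_{q=2}^k\binom{k-2}{q-2}\beta_q.
$$
Expand each $\beta_q$ in products of $\eta_1,\eta_2,\dots$. Every product of two or more factors, other than $\eta_1^2$, has $L^2$ norm $O(\phi_1\phi_2)$ by (2.1). So
$$
\|\Pi-(3\eta_1^2-2L)\|_2\lesssim\phi_1\phi_2,\qquad L=\sum_{q=2}^k\binom{k-2}{q-2}\eta_q.
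$$
Let $N_0=\|3\eta_1^2-2L\|_2$. Since $\mathsf EL=0$, we have $N_0\ge3\mathsf E\eta_1^2\gtrsim\phi_1^2$. Orthogonality then gives
$$
\phi_2\lesssim\|L\|_2\lesssim N_0+\phi_1^2\lesssim N_0.
$$
Thus $\|\Pi\|_2\gtrsim\phi_2$ when $\phi_1$ is small, and $\mathsf P(|\Pi|\ge c\phi_2)\ge c$.

Now $|\Pi|\le\widehat r_1\widehat r_2^{\,k-1}$ and $\mathsf P(\widehat r_1>2)\le\mathsf E\zeta^2\lesssim\phi_1^{2/k}$. Hence, for some $c_0>0$,
$$
\mathsf P(\widehat r_2\ge c\psi)\ge c\qquad\text{whenever }\phi_1\le c_0. \tag{A.2}
$$
If $\phi_1>c_0$, then $\phi_k^{1/k}\ge c_0\psi$ and Step 1 suffices. ∎

### A.2. Proof of Corollary 3.2

The lower bound follows from Theorem 3.1 and (2.1).

For the upper bound, let $m'=2\lfloor m/2\rfloor$ and consider ordered splits of $\{1,\dots,m'\}$ into equal halves. For two independent uniform splits, $\rho=4X/m'-1$ with $X$ hypergeometric of mean $m'/4$. Hoeffding's inequality for sampling without replacement gives $\mathsf E\rho^{2q}\lesssim m^{-q}$ for $q\le k$. Conditioning on the splits being distinct cannot increase this mean.

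Let $\Lambda$ consist of $N'=\min\{N,\binom{m'}{m'/2}\}$ splits drawn without replacement. Then $\mathsf E\phi_q^2\lesssim1/N'+m^{-q}\lesssim1/N+m^{-q}$. By Jensen's inequality,
$$
\mathsf E(\phi_k^{1/k}+\psi)\lesssim N^{-1/(2k)}+m^{-1/2}+m^{-1/(k-1)}.
$$
Some realization of $\Lambda$ satisfies this bound. ∎

### A.3. Proof of Theorem 3.3

Every available output has the form $\|\bar x+te_\ell\|^2$ with $t$ known. Put $u=\bar x/\|\bar x\|$ and $Y_u(\xi)=(u^{\mathsf T}\xi,\|\xi\|^2)$. The outputs are functions of $\|\bar x\|$ and $Y_u(e_1),\dots,Y_u(e_m)$. The direction $u$ itself is not observed.

**Step 1: two hypotheses.** Fix $a_1>\dots>a_k>0$. Changing the constant term of $\prod_j(x-a_j)$ slightly gives positive roots $a'\ne a$, as close to $a$ as we wish, with the same power sums through order $k-1$. Put $A=\operatorname{diag}(a)$ and $A'=\operatorname{diag}(a')$.

The Vandermonde equations $\sum_jw_j'(a_j')^i=\sum_jw_ja_j^i$, $0\le i<k$, define a linear map $w\mapsto w'$. It preserves $\sum_jw_j$ and tends to the identity as $a'\to a$. If $u$ is uniform on the sphere, then $w=(u_j^2)$ has a density on the simplex. So we can fix $a'$ for which the laws of $w$ and $w'$ are within $1/8$ in total variation. There is then a coupling of uniform vectors $u,u'$ such that, with probability at least $7/8$,
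$$
u^{\mathsf T}A^iu=u'^{\mathsf T}A'^iu',\qquad \operatorname{tr}A^i=\operatorname{tr}A'^i\qquad(0\le i<k). \tag{A.3}
$$

Take $R=\mu(I+\epsilon A)$ and $R'=\mu(I+\epsilon A')$, where $\mu=b/2$ and $\epsilon=c_1m^{-1/(2k)}$. Under both hypotheses, $\bar x$ is independent of the residuals and is within $o(1)$ of $N(0,(1+\mu)I)$ in total variation. At a cost of $o(1)$, we may therefore discard $\|\bar x\|$ and use the coupled uniform directions. Fix a pair satisfying (A.3), and divide the residuals by $\sqrt\mu$.

**Step 2: independent observations.** Let $\xi\sim N(0,I+\epsilon A)$. Its likelihood ratio $f$ with respect to $N(0,I)$ is at least $\det(I+\epsilon A)^{-1/2}\ge1/2$ for large $m$. The odd Hermite components of $f$ vanish. The component of degree $2q$ has squared norm equal to the coefficient of $t^q$ in $\det(I-t\epsilon^2A^2)^{-1/2}$. Hence $f$ is within $O(\epsilon^k)$ in $L^2$ of a polynomial of degree at most $2k-2$.

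Under $N(0,I)$, the law $P_0$ of $Y_u$ does not depend on $u$. Conditioning on $Y_u$ averages over the orthogonal maps that fix $u$. So the likelihood ratio $\bar f$ of $Y_u(\xi)$ is within $O(\epsilon^k)$ in $L^2(P_0)$ of
$$
\mathcal P=\operatorname{span}\{y_1^iy_2^j:i+2j\le2k-2\}.
$$
The same holds for the ratio $\bar f'$ defined from $(A',u')$.

By Wick's formula, the expectation of each of these monomials depends only on $\epsilon$ and the quantities in (A.3). Thus $\bar f-\bar f'$ is orthogonal to $\mathcal P$, and so $\|\bar f-\bar f'\|_2\lesssim\epsilon^k$. As $\bar f\ge1/2$, the $\chi^2$ divergence is $O(c_1^{2k}/m)$. For small $c_1$, the laws of $m$ independent copies are within $1/8$ in total variation.

**Step 3: centering.** Let $\xi_1,\dots,\xi_m$ be independent copies of $\xi$, with components $\xi_\ell^\perp$ in $u^\perp\cong\mathbb R^{k-1}$. Put $U=m^{-1/2}\sum_\ell\xi_\ell^\perp$. Let $P$ be the law of $Y=(Y_u(\xi_\ell))_{\ell\le m}$, and let $Q$ be its law under Gaussian conditioning on $U=0$.

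Given $U=0$, the vectors $\xi_\ell-\bar\xi$ still have the law of the residuals, and $\bar\xi$ is parallel to $u$. Hence $(Y_u(\xi_\ell-\bar\xi))_\ell$ is a function of $Y$, and this function involves neither $A$ nor $u$. It remains to prove that $\mathrm{TV}(P,Q)\to0$.

Given $Y$, the $\xi_\ell^\perp$ are independent and lie on spheres of dimension $k-2\ge1$. Call $\ell$ *good* if $|u^{\mathsf T}\xi_\ell|\le1$ and $1\le\|\xi_\ell^\perp\|\le2$. For good $\ell$, the conditional density on the sphere is uniformly smooth and bounded below. Its characteristic function $\chi_\ell$ therefore satisfies
$$
|\chi_\ell(t)|\le(1+c\|t\|^2)^{-1/4}.
$$
For bounded $t$, this holds because the law dominates a multiple of the uniform law. For large $t$, it follows from the $O(\|t\|^{-(k-2)/2})$ Fourier decay of smooth measures on a sphere (Stein, 1993, Chapter VIII).

The event $\mathcal G$ that at least $cm$ indices are good has probability tending to one. On $\mathcal G$, for large $m$, the function $\Xi(t)=\prod_\ell\chi_\ell(t/\sqrt m)$ is bounded in modulus by the integrable function $(1+c'\|t\|^2)^{-k}$. So $U$ has a continuous conditional density $h(\cdot\mid Y)$ there.

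Let $U^*$ be a conditionally independent copy of $U$ given $Y$. Then $\sqrt m\,(U-U^*)$ is a sum of $m$ independent, identically distributed centered vectors with bounded third moments. Their covariance tends to $2I$, because $\mathsf E(\xi^\perp_\ell\mid Y)\to0$ in $L^2$ as $\epsilon\to0$. By the central limit theorem,
$$
\mathsf E\,\Xi(t)\to e^{-\|t\|^2/2},\qquad \mathsf E|\Xi(t)|^2=\mathsf Ee^{it^{\mathsf T}(U-U^*)}\to e^{-\|t\|^2}.
$$
Thus $\Xi(t)\to e^{-\|t\|^2/2}$ in $L^2$. Let $h$ be the unconditional density of $U$. Fourier inversion and dominated convergence give
$$
J:=1_{\mathcal G}\,h(0\mid Y)/h(0)\to1\quad\text{in }L^1(P).
$$

Let $\varphi_\sigma$ be the $N(0,\sigma^2I)$ density. For bounded continuous $g\ge0$, Fatou's lemma gives
$$
h(0)\int g\,dQ=\lim_{\sigma\to0}\mathsf E\{g(Y)\varphi_\sigma(U)\}\ge h(0)\int gJ\,dP.
$$
So $Q\ge JP$, and $\mathrm{TV}(P,Q)\le\mathsf E(1-J)_+\to0$. The same argument applies to $(A',u')$.

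**Step 4: conclusion.** Averaging over the coupling, the two laws of the outputs are within $1/4+o(1)$ in total variation. The two odds vectors are $\mu\epsilon\|a-a'\|$ apart. By Le Cam's two-point bound, under one of them the error is at least half this distance with probability at least $3/8-o(1)$. ∎

### A.4. Proof of Theorem 4.1

By (2.1), we may assume that $m$ is large. Since $k\ge3$, we have $\phi_1\le\psi$, $\phi_2\le\psi^2$ and $\phi_k^{2/k}\le\psi$. Also $\operatorname{Var}\widehat t_1=2R_2\phi_1^2$ and $1/m\le\phi_1^2$. Lemma B.3 gives
$$
\alpha_\Lambda(r)-\alpha=-A_m(r)\nabla K_m(r)^{\mathsf T}\mathsf E(\widehat r-r)+O(\mathsf E\zeta^2+\psi^2). \tag{A.4}
$$

**Part 1.** Lemma B.2 gives $\mathsf E\zeta^2\lesssim\psi$ and $\Delta\,\mathsf E\zeta\lesssim\psi$, where $\Delta=r_1-r_k$. The entries of $\nabla K_m(r)$ differ from each other by $O(\Delta)$. So it suffices to bound
$$
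\mathsf E\sum_j(\widehat r_j-r_j)=\mathsf E\sum_j(|z_j|-\operatorname{Re}z_j)
$$
by $C\psi$. This quantity is homogeneous in $r$, so take $r_1=1$. If $r_k\ge1/2$, it is $O(\mathsf E\zeta^2)$ by (A.1). Otherwise $\Delta\ge1/2$, and it is $O(\mathsf E\zeta)=O(\psi)$.

**Part 2.** We first expand the function $K_\infty$ of Lemma B.3 near zero. Let $x_\alpha$ be the $1-\alpha$ quantile of $\chi^2_k$, and let $f_k$ be its density. If $\sum_jh_j=0$, polar coordinates give $\sum_j(1+h_j)G_j=\chi_k^2(1+V)$ with independent factors. Here $|V|\le\|h\|$, $\mathsf EV=0$ and $\mathsf EV^2=2\|h\|^2/\{k(k+2)\}$. A Taylor expansion in $V$ gives
$$
\mathsf P\Big\{\sum_j(1+h_j)G_j>x\Big\}=\mathsf P(\chi^2_k>x)+\frac{xf_k(x)(x-k-2)}{2k(k+2)}\|h\|^2+O(\|h\|^3).
$$
Take $h_j=(r_j-\bar r)/(1+\bar r)$, where $\bar r=R_1/k$. The smooth function $K_\infty$ then satisfies
$$
K_\infty(r)=\frac{x_\alpha}k+\kappa\sum_j(r_j-\bar r)^2+O(\|r\|^3),\qquad \kappa=\frac{x_\alpha(x_\alpha-k-2)}{2k^2(k+2)}>0.
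$$
At $r=(r_*,0,\dots,0)$, it follows that $\partial_jK_\infty=-2\kappa r_*/k+O(r_*^2)$ for $j\ge2$. Fix a small $r_*\in(0,b]$. Then $\partial_jK_m(r)\le-c$ for $j\ge2$ and large $m$.

At this $r$, Lemma B.2 gives $\mathsf E\zeta^2\lesssim\psi^2$, and (A.2) gives $\mathsf E\widehat r_2\gtrsim\psi$. It remains to bound the bias of $\widehat r_1$, for which we rescale to $r_*=1$.

If $\zeta<1/2$, exactly one root $z_1$ lies within $1/2$ of $1$. It is real and equals $\widehat r_1$. The coefficient of $s^2$ in (1.2) gives $\beta_2=z_1\sum_{j\ge2}z_j+O(\zeta^2)$, in the notation of Section A.1, Step 2. Hence
$$
|\widehat t_1-\widehat r_1|\lesssim|\beta_2|+\zeta^2.
$$
This bound also holds when $\zeta\ge1/2$, because the left side is $O(\zeta)$. Since $\widehat t_1$ is unbiased, the bias of $\widehat r_1$ is $O(\psi^2)$. Now (A.4) gives $\alpha_\Lambda(r)-\alpha\ge c\psi-C\psi^2$. ∎

### A.5. Proof of Theorem 4.2

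**Part 1.** Rescale so that $R_2=1$, and hence $R_1\le\sqrt k$. The vector $(T_\lambda-R_1)_\lambda$ has fixed dimension and is tight. Since $m\ge3$, some pair has $|\rho_{\lambda\lambda'}|<1$. For this pair, $T_\lambda-T_{\lambda'}$ is a Gaussian quadratic polynomial with fixed variance $4(1-\rho_{\lambda\lambda'}^2)$. The inequality of Carbery and Wright (2001) gives $\mathsf P(|T_\lambda-T_{\lambda'}|\le t)\le C\sqrt t$, uniformly in $k$.

Every subsequential limit therefore has coordinates that are almost surely not all equal. By Skorokhod's theorem, it suffices to treat a deterministic sequence $T_\lambda-R_1\to\xi_\lambda$ with $\xi$ non-constant. Write
$$
F_k(s):=\widehat M(s)^{-2}=e^{-R_1s}h_k(s)^{-2},\qquad h_k(s)\to h(s)=|\Lambda|^{-1}\sum_\lambda e^{s\xi_\lambda/2},
$$
where the convergence is locally uniform. The function $h$ has a zero. Otherwise Hadamard's theorem would give $h(s)=e^{as}$, which forces $\xi$ to be constant. Let $\varrho\in(0,\infty)$ be the least modulus of a zero. We show that the largest and the average $|z_j|$ both tend to $1/\varrho$.

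Take $\varrho_1<\varrho_2<\varrho$. On $|s|\le\varrho_2$ we have $\log|F_k|=O(\sqrt k)$. By Cauchy's estimates, $F_k$ differs from its degree-$k$ Taylor polynomial by at most $e^{O(\sqrt k)}(\varrho_1/\varrho_2)^k$ on $|s|\le\varrho_1$. This is eventually less than $|F_k|$. The polynomial, which is $\prod_j(1-sz_j)$, then has no zero there. So $\limsup\max_j|z_j|\le1/\varrho$.

Next choose $\varrho_3>\varrho$ such that $h$ has no zeros with $\varrho<|s|\le\varrho_3$. By Hurwitz's theorem, $h_k$ eventually has a fixed number $J$ of zeros $s_1,\dots,s_J$ in $|s|\le\varrho_3$, counted with multiplicity. Their moduli tend to $\varrho$. Put
$$
Q_k(s)=(1-s/s_1)\prod_{i=2}^J(1-s/s_i)^2,\qquad g_k(s)=(1-s/s_1)Q_k(s)F_k(s).
$$
The function $g_k$ is analytic and zero-free on this disc. We have $\log|g_k|=O(\sqrt k)$ on its boundary, and hence throughout.

The coefficient of $s^k$ in $Q_kF_k=g_k/(1-s/s_1)$ equals $s_1^{-k}$ times the degree-$k$ Taylor polynomial of $g_k$ evaluated at $s_1$. By Cauchy's estimates again, its modulus is $\varrho^{-k}e^{o(k)}$. The polynomial $Q_k$ has degree $2J-1$ and bounded coefficients. So, for some $0\le i<2J$, the coefficient of $s^{k-i}$ in $F_k$ has modulus at least $\varrho^{-k}e^{-o(k)}$.

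Up to sign, that coefficient is an elementary symmetric polynomial in the $z_j$. Maclaurin's inequality bounds its modulus by $\binom ki(k^{-1}\sum_j|z_j|)^{k-i}$. Hence $\liminf k^{-1}\sum_j|z_j|\ge1/\varrho$.

**Part 2.** Whenever $(1+\gamma r_1)/(1+\gamma\bar r)$ is bounded, Lyapunov's theorem and Slutsky's lemma give
$$
\frac{\sqrt{k/2}\,(\mathbb D-1)}{V(r)}\Rightarrow N(0,1),\qquad V(r)^2=\frac{\sum_j\{(1+\gamma r_j)^2+\gamma^2r_j^2/(m-1)\}}{k(1+\gamma\bar r)^2}.
$$
For the three rules, $\widehat t_1=\sum_\ell\|e_\ell\|^2/(m-1)$, so $\widehat D$ has the law of $\mathbb D$. At the true odds, $V(r)^2\to\omega^2m/(m-1)$.

Since $R_2\to\infty$, Part 1 shows that the average estimated odds diverge and that $V(\widehat r)^2\to m/(m-1)$ in probability. Applying the normal limit at $\widehat r$, along almost surely convergent subsequences, gives
$$
\sqrt{k/2}\,\{K_m(\widehat r)-1\}\to\Phi^{-1}(1-\alpha)\sqrt{m/(m-1)}
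$$
in probability. The formula follows.

**Part 3.** Let $\lfloor k/B\rfloor$ of the odds equal $B>1$, and let the rest vanish. Then $\mu=1$ and $\sigma^2=B-1$. Apply Part 2 and let $B\to\infty$. ∎

### A.6. Proof of Theorem 5.1

**Reconstruction.** The calls determine every $\|x_\ell\|^2$. For $i\le k$ and $i<\ell$, they also determine
$$
x_i^{\mathsf T}x_\ell=2d^{\{i,\ell\}}-(d^{\{i\}}+d^{\{\ell\}})/2.
$$
Given $W$, the $x_\ell$ are independent with a density on a common affine subspace. So $x_1,\dots,x_k$ almost surely span all the $x_\ell$.

In any exact fit, the projection of $\tilde x_\ell$ on the span of $\tilde x_1,\dots,\tilde x_k$ has a norm determined by these inner products. That norm is $\|x_\ell\|=\|\tilde x_\ell\|$, so $\tilde x_\ell$ lies in the span. The fitted and true Gram matrices therefore agree.

This also justifies using the algorithm with $\widehat d^S$ as $n\to\infty$. When the outputs converge, the minimizers stay bounded and their limit points are exact fits. So the fitted Gram matrix converges too.

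**Risk.** The vector $\tilde r$ is the spectrum of the Wishart matrix $\tilde B=\sum_\ell e_\ell e_\ell^{\mathsf T}/(m-1)$. The Hoffman–Wielandt inequality gives
$$
\mathsf E\|\tilde r-r\|^2\le\mathsf E\|\tilde B-R\|_F^2=(R_1^2+R_2)/(m-1).
$$

**Size.** By Lemma B.3, it suffices to show $\sum_j\partial_jK_m(r)\,\mathsf E(\tilde r_j-r_j)=O(1/m)$. Let $U_j=\mathsf E\sum_{i\le j}(\tilde r_i-r_i)$. Eigenvalues majorize diagonal entries and $\mathsf E\tilde B=R$, so $U_j\ge0$ and $U_k=0$. Summing by parts twice and using (B.2),
$$
\Big|\sum_j\partial_jK_m(r)\,\mathsf E(\tilde r_j-r_j)\Big|\lesssim\sum_{j<k}(r_j-r_{j+1})U_j=\mathsf E\sum_jr_j(\tilde r_j-r_j).
$$
The last expression is at most $\frac12(\mathsf E\|\tilde r\|^2-\|r\|^2)=\frac12\mathsf E\|\tilde B-R\|_F^2=O(1/m)$.

**Optimality.** Compare $R=(b/2)I$ with $R=(b/2)(1+c/\sqrt m)I$. The Kullback–Leibler divergence between the laws of $(x_1,\dots,x_m)$ is $O(c^2)$. Le Cam's bound applies for small $c$. ∎

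## Appendix B. Technical lemmas

Let $\mathrm{He}_q$ be the monic Hermite polynomials for $N(0,1)$. For a multi-index $\nu\in\{0,1,\dots\}^k$, define
$$
\eta_\nu=\frac1{|\Lambda|}\sum_\lambda\prod_j\frac{\mathrm{He}_{2\nu_j}(g_{j\lambda})}{2^{\nu_j}\nu_j!},\qquad \sum_\nu\beta_\nu y^\nu=\Big(\sum_\nu\eta_\nu y^\nu\Big)^{-2},
$$
where the second identity is between formal series in $y_1,\dots,y_k$.

**Lemma B.1.** *With $y_j=sr_j/(1-sr_j)$, we have the formal identity*
$$
\widehat M(s)=\prod_j(1-sr_j)^{-1/2}\sum_\nu\eta_\nu y^\nu.
$$
*The $\eta_\nu$ are orthogonal, and $\eta_0=1$. For $|\nu|\le k$ and fixed $p$, we have $\|\eta_\nu\|_p\asymp\phi_{|\nu|}$ and $\|\beta_\nu\|_p\lesssim\phi_{|\nu|}$.*

*Proof.* The identity follows from the generating function
$$
\sum_q\frac{\mathrm{He}_{2q}(g)}{2^qq!}y^q=(1+y)^{-1/2}\exp\Big\{\frac{g^2y}{2(1+y)}\Big\}.
$$
For standard normals $g,g'$ with correlation $\rho$, we have $\mathsf E\,\mathrm{He}_i(g)\mathrm{He}_j(g')=1_{\{i=j\}}\,i!\,\rho^i$. This gives orthogonality and
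$$
\mathsf E\eta_\nu^2=\phi_{|\nu|}^2\prod_j\binom{2\nu_j}{\nu_j}4^{-\nu_j}.
$$
Each $\beta_\nu$ is a fixed linear combination of products of $\eta$'s whose indices sum to $\nu$. Hölder's inequality, hypercontractivity and (2.1) finish the proof. ∎

**Lemma B.2.** *Let $k\ge2$, $r\in\mathcal R$ and $\Delta=r_1-r_k$. Label the roots so as to minimize $\zeta=\max_j|z_j-r_j|$. Then*
$$
\|\zeta\|_2\lesssim\phi_1+\psi+\min\{\phi_k^{1/k},\ \psi\,\Delta^{-1/(k-1)}\}.
$$

*Proof.* Put $P(x)=\prod_j(x-r_j)$ and $\widehat P(x)=\prod_j(x-z_j)$. Setting $s=1/x$ in (1.2) and Lemma B.1 gives
$$
\widehat P=P+\sum_{1\le|\nu|\le k}\beta_\nu r^\nu P_\nu,
$$
where $P_\nu$ is the polynomial part of the rational function $\prod_j(x-r_j)^{1-\nu_j}$. If $|\nu|=1$, then $P_\nu=P/(x-r_j)$ for some $j$. In general, $P_\nu(x)$ is the constant term of $\prod_j(w+x-r_j)^{1-\nu_j}$ expanded at $w=\infty$. It is therefore a homogeneous polynomial of degree $k-|\nu|$ in the differences $x-r_j$.

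Let $x$ be a root of $P+t(\widehat P-P)$ for some $t\in[0,1]$. Let $d_0$ and $d_1$ be the least and greatest of the distances $|x-r_j|$. Then $|P(x)|\ge d_1d_0^{k-1}$ and $\max(d_0,\Delta/2)\le d_1\le d_0+b$. Put $B_q=\sum_{|\nu|=q}|\beta_\nu|$. If $d_0>0$, dividing by $|P(x)|$ gives
$$
1\lesssim\frac{B_1}{d_0}+\sum_{q=2}^{k-1}\frac{B_q(d_0+b)^{k-q-1}}{d_0^{k-1}}+\frac{B_k}{d_1d_0^{k-1}}.
$$
One of these terms is bounded below by a constant. Hence $d_0\le U$, where
$$
U=C\Big[B_1+\sum_{q=2}^{k-1}\big(B_q^{1/q}+B_q^{1/(k-1)}\big)+\min\big\{B_k^{1/k},(B_k/\Delta)^{1/(k-1)}\big\}\Big].
$$
As $t$ runs from $0$ to $1$, the roots move continuously within the union of the closed discs of radius $U$ about the $r_j$. Each component of this union has diameter at most $2kU$, so $\zeta\le2kU$. Now apply Lemma B.1 and $\phi_q\le\phi_2\le1$ for $q\ge2$. ∎

**Lemma B.3.** *Let $K_\infty(r)$ be the $1-\alpha$ quantile of $\sum_j(1+r_j)G_j/(k+R_1)$. Then $K_\infty$ is smooth, and $K_m\to K_\infty$ in $C^2([0,b+1]^k)$.*

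*Let $\check r$ and $\check t$ be non-negative functions of the residuals, with $\mathsf E\check t=R_1$. For large $m$, uniformly over $r\in\mathcal R$ under $H_0$,*
$$
\begin{aligned}
&\mathsf P\{\|\bar x\|^2>K_m(\check r)(k+\gamma\check t)\}-\alpha\\
&\qquad=-A_m(r)\nabla K_m(r)^{\mathsf T}\mathsf E(\check r-r)+O\big(\mathsf E\|\check r-r\|^2+\operatorname{Var}\check t+1/m\big),
\end{aligned}\tag{B.1}
$$
*where $A_m(r)\asymp1$. Moreover,*
$$
|\partial_iK_m(r)-\partial_jK_m(r)|\lesssim|r_i-r_j|. \tag{B.2}
$$

*Proof.* Let $\bar F_r(x)=\mathsf P\{\sum_j(1+\gamma r_j)G_j>x\}$. Polar coordinates show that it is smooth in $(r,x)$ and has negative derivative in $x$. Its derivatives are bounded for bounded $r\ge0$ and $x$ bounded away from zero.

The quantile $K_m(r)$ solves $\mathsf E\bar F_r\{K(k+\gamma\sum_jr_jH_j)\}=\alpha$. As $m\to\infty$, $H_j\to1$ in every $L^p$. So the left side and its derivatives converge uniformly on compact sets with $K>0$. The implicit function theorem gives the first claim. The bound (B.2) then follows from the symmetry of $K_m$ and its bounded second derivatives.

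Define $\Gamma(r',t)=\bar F_r\{K_m(r')(k+\gamma t)\}$. By independence of $\bar x$ and the residuals, the rejection probability is $\mathsf E\,\Gamma(\check r,\check t)$. Also $\alpha=\mathsf E\,\Gamma(r,\sum_jr_jH_j)$.

The function $\Gamma$ is bounded, and its first two derivatives are bounded within distance one of $(r,R_1)$. Its first-order Taylor remainder at that point is therefore $O(\|r'-r\|^2+|t-R_1|^2)$ on the whole non-negative orthant. Expanding both expectations and subtracting gives (B.1), with
$$
A_m(r)=-(k+\gamma R_1)\,\bar F_r'\{K_m(r)(k+\gamma R_1)\}.\qquad∎
$$

## References

- Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 233–248.
- Chan, K. W. (2022). General and feasible tests with multiply-imputed datasets. *Ann. Statist.* 50, 930–948. Numbering follows arXiv:2112.14995.
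- Chan, K. W. and Meng, X.-L. (2022). Multiple improvements of multiple imputation likelihood ratio tests. *Statist. Sinica* 32, 1489–1514.
- de Silva, V. and Tenenbaum, J. B. (2004). Sparse multidimensional scaling using landmark points. Technical report, Stanford University.
- Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46, 2844–2870.
- Hundrieser, S., Manole, T., Litskevich, D. and Munk, A. (2025). Local Poisson deconvolution for discrete signals. arXiv:2508.00824.
- Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.
- Li, K. H., Raghunathan, T. E. and Rubin, D. B. (1991). Large-sample significance levels from multiply imputed data using moment-based statistics and an F reference distribution. *J. Amer. Statist. Assoc.* 86, 1065–1073.
- Meng, X.-L. and Rubin, D. B. (1992). Performing likelihood ratio tests with multiply-imputed data sets. *Biometrika* 79, 103–111.
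- Pinelis, I. (2021). Monotonicity properties of the gamma family of distributions. *Statist. Probab. Lett.* 171.
- Stein, E. M. (1993). *Harmonic Analysis.* Princeton University Press.
- Welch, L. R. (1974). Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory* 20, 397–399.
- Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 1981–2007.
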